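# Adaptive Safety with Control Barrier Functions under Nonlinear Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Control Barrier Functions (aCBFs) of Taylor and Ames certify safety when unknown parameters enter the drift of a control-affine system linearly. This paper removes the linearity. We allow any smooth dependence of the drift and input matrix on a constant parameter in a known compact set, with a convex input set and exact state measurements. The certificate, a *hull aCBF*, imposes the aCBF inequality on convex hulls of locally indistinguishable parameters. Under the strict form of the original gain condition, it yields a smooth finite-dimensional controller that keeps the system safe on its interval of existence. The hull condition is also necessary for our guarantee on the composite barrier when the dynamics are analytic in the state, the input set is compact, and that barrier is strictly concave in the estimate. Counterexamples show that the unmodified aCBF condition does not suffice, and that the number of controller states must in general grow with the number of parameters.

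## I. Introduction

The constants that determine whether a machine can stop in time often appear nonlinearly in its state equation. Mass divides the input, friction laws contain unknown exponents, and distinct parameter values may produce identical motion until it is too late to tell them apart.

Control Barrier Functions (CBFs) [2] enforce safety for a known model. Taylor and Ames [1], building on adaptive Control Lyapunov Functions [3], extended them to linearly parameterized drifts and to safe sets that move with a parameter estimate. Later work relaxed the barrier inequality [4], studied certainty equivalence [5], and removed or softened the gain condition through logarithmic barriers [6] and high order tuners [7]. Uncertain input matrices are treated in [8], [9]. In all of these results the adapted parameters enter affinely, either in the state equation or in the manipulator equations. Adaptive laws for convex, concave or monotone parameterizations exist for stabilization and tracking [10], [11]. Nonparametric methods learn the local dynamics during operation [12]–[14], but their objective or safe set is fixed in advance.

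We ask what becomes of the theorem in [1] when the parameterization is an arbitrary smooth one and the safe set still depends on the estimate. The difficulty is that the aCBF inequality is imposed on a single model, which at the critical moments is an *average* of parameters that the data cannot separate. For a linear parameterization the average model moves exactly as those parameters do. For a nonlinear one it need not, and no update law can always repair this.

Our main contribution is a barrier condition that accounts for this effect. For smooth systems with $n$ exactly measured states, a convex input set, and $p$ parameters in a compact set, we prove the following.

- The condition gives adaptive safety on the interval of existence, under the strict form of the gain bound in [1], with $3p+n+3$ controller states (Theorem 2). No convexity, monotonicity, identifiability or excitation assumption is placed on the parameterization.
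- The condition is necessary for the guarantee of Theorem 2, given analytic dynamics, compact inputs and a strictly concave composite barrier (Theorem 3).
- The original aCBF inequality remains sufficient when the parameterization has convex level sets (Corollary 1). Any smooth map with a nonconvex level set in a convex parameter set produces a counterexample (Theorem 4).
- For some linearly parameterized systems, every safe locally Lipschitz controller has at least $p$ states (Theorem 5).

We know of no earlier aCBF theorem for general smooth parameterizations. Ours is an existence result: the controller uses brief probing inputs and large gains, and we claim no robustness to measurement noise.

Section II recalls aCBFs. Section III describes what short experiments reveal about the parameters. Section IV defines hull aCBFs and proves the main result. Section V examines its hypotheses through a converse and two counterexamples. Section VI applies it to adaptive cruise control with unknown mass and bounded braking.

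## II. Adaptive Control Barrier Functions

Let $\mathcal X\subset\mathbb R^n$ be open, $\mathcal U\subset\mathbb R^m$ convex and $\Theta\subset\mathbb R^p$ compact, all nonempty. Consider

$$\dot x=f_u(x,\theta^\star)\triangleq f(x,\theta^\star)+g(x,\theta^\star)u,\qquad u\in\mathcal U,\tag{1}$$

where $\theta^\star\in\Theta$ is constant and unknown. The known functions $f,g$ are smooth ($C^\infty$) on $\mathcal X\times\Theta'$ for an open set $\Theta'\supset\Theta$.

A *controller* is a deterministic rule that computes a measurable input $u(t)\in\mathcal U$ and a continuous estimate $\hat\theta(t)\in\mathbb R^p$ from the past of $x$, and whose closed-loop solutions are unique. The maximal interval of existence is denoted $[0,t_{\max})$.

Fix a continuously differentiable $h_a:\mathcal X\times\mathbb R^p\to\mathbb R$ and a symmetric positive-definite matrix $\Gamma$. The safe sets are $S_{\hat\theta}=\{x\in\mathcal X: h_a(x,\hat\theta)\ge0\}$.

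**Definition 1** (*Adaptive Safety* [1]). A closed-loop solution is *adaptively safe* if $x(t)\in S_{\hat\theta(t)}$ on $[0,t_{\max})$.

As in [1], define the composite barrier and the modified parameter:

$$h(x,\hat\theta,\theta)\triangleq h_a(x,\hat\theta)-\tfrac12(\theta-\hat\theta)^\top\Gamma^{-1}(\theta-\hat\theta),\qquad \lambda(x,\hat\theta)\triangleq\hat\theta-\Gamma\Big(\frac{\partial h_a}{\partial\hat\theta}\Big)^{\!\top}.\tag{2}$$

Then $h\le h_a$ and $\partial h/\partial\hat\theta=(\theta-\lambda)^\top\Gamma^{-1}$. An update $\dot{\hat\theta}=\Gamma\tau$ therefore gives

$$\dot h=\frac{\partial h_a}{\partial x}f_u(x,\theta^\star)+(\theta^\star-\lambda)^\top\tau.\tag{3}$$

The aCBF condition of [1] is

$$\sup_{u\in\mathcal U}\ \frac{\partial h_a}{\partial x}(x,\hat\theta)\,f_u\big(x,\lambda(x,\hat\theta)\big)\ge0.\tag{4}$$

**Theorem 1** ([1]). *Let $f_u(x,\theta)=f(x)+F(x)\theta+g(x)u$, let $\partial h_a/\partial x$ be locally Lipschitz, and let a locally Lipschitz feedback satisfy the inequality in (4). Suppose that $\|\theta^\star-\hat\theta_0\|\le c$, that $h_a(x_0,\hat\theta_0)>0$, and that*

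$$\lambda_{\min}(\Gamma)\ge\frac{c^2}{2h_a(x_0,\hat\theta_0)}.\tag{5}$$

*Then $\tau=-(\frac{\partial h_a}{\partial x}F)^\top$ makes the solution from $(x_0,\hat\theta_0)$ adaptively safe.*

*Sketch.* By linearity, this $\tau$ turns (3) into $\dot h=\frac{\partial h_a}{\partial x}f_u(x,\lambda)\ge0$. By (5), $h$ is initially nonnegative. ∎

For (1), the first term in (3) is nonlinear in $\theta^\star$ and the second is affine, so this cancellation is unavailable. We will replace it with information gathered online.

## III. Indistinguishable Parameters

Choose $u_0,\dots,u_d\in\mathcal U$ whose affine hull contains $\mathcal U$. For words $w$ in the letters $0,\dots,d$, define the iterated Lie derivatives of the state by

$$M_\emptyset(x,\theta)=x,\qquad M_{jw}(x,\theta)=\frac{\partial M_w}{\partial x}(x,\theta)\,f_{u_j}(x,\theta).$$

These are the coefficients of the Chen–Fliess expansion [15].

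**Definition 2** (*Local Indistinguishability*). Parameters $\theta,\theta'\in\Theta$ are *indistinguishable at $x$*, written $\theta\sim_x\theta'$, if $M_w(x,\theta)=M_w(x,\theta')$ for every word $w$.

The words of length one form the *velocity map* $V_x(\theta)=(f_{u_0}(x,\theta),\dots,f_{u_d}(x,\theta))$. In particular,

$$\theta\sim_x\theta'\ \Longrightarrow\ f_u(x,\theta)=f_u(x,\theta')\quad\text{for all }u\in\mathcal U.\tag{6}$$

Definition 2 involves infinitely many functions, but finitely many combinations of them suffice. The argument is the generic projection used in [17], [18].

**Lemma 1.** *Let $N=n+2p+1$. There are matrices $C_w\in\mathbb R^{N\times n}$ such that $\pi=\sum_wC_wM_w$ converges absolutely and uniformly on compact sets, is $C^1$, and satisfies $\pi(x,\theta)=\pi(x,\theta')$ if and only if $\theta\sim_x\theta'$.*

*Proof.* List the scalar components of the $M_w$ as $m_1,m_2,\dots$. Using a compact exhaustion of $\mathcal X\times\Theta'$, pick $r_i>0$ such that $\sum_i r_i(|m_i|+\|\nabla m_i\|)$ converges uniformly on compact sets. Draw $c_i$ independently and uniformly from the ball of radius $r_i$ about $0$ in $\mathbb R^N$. Then $\pi=\sum_ic_im_i$ has the stated convergence and regularity, and $\theta\sim_x\theta'$ implies $\pi(x,\theta)=\pi(x,\theta')$.

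Put $\Delta_i(x,\theta,\theta')=m_i(x,\theta)-m_i(x,\theta')$. Consider the event that $\sum_jc_j\Delta_j=0$ at some point where $\Delta_i\ne0$. It is measurable, being the projection of a $\sigma$-compact set. On this event $c_i$ lies in the image of the $C^1$ map

$$-\sum_{j\ne i}c_j\Delta_j/\Delta_i,$$

whose domain is an open subset of $\mathbb R^{N-1}$. The image is a null set in $\mathbb R^N$ that does not depend on $c_i$. By Fubini's theorem the event has probability zero. Almost every draw avoids all of these countably many events. ∎

The value of $\pi$ can be measured with one short experiment, without differentiating the state. The construction combines the ideas of universal inputs [16] and modulating functions [19].

**Lemma 2.** *Let $K\subset\mathcal X$ be compact and $\delta>0$. For every sufficiently small $T>0$ there are a smooth input $\bar u:\mathbb R\to\operatorname{co}\{u_0,\dots,u_d\}$ and a smooth matrix function $\Psi$ supported in $(0,T)$ with the following property. For all $x(0)\in K$ and $\theta^\star\in\Theta$, the solution of (1) under $\bar u$ exists on $[0,T]$ and*

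$$\Big\|\int_0^T\Psi(t)x(t)\,dt-\pi(x(0),\theta^\star)\Big\|\le\delta.$$

*Proof.* Choose $\ell$ so that words longer than $\ell$ contribute at most $\delta/2$ to $\pi$ on $K\times\Theta$. For a function $a=(a_0,\dots,a_d)$ with values in the probability simplex, set

$$E_\emptyset=1,\qquad E_{wj}(s)=\int_0^sE_w\,a_j.$$

We first find a smooth $a$ for which the functions $E_w$, $|w|\le\ell$, are linearly independent.

Let $\mathcal A$ be the finite-dimensional algebra of polynomials in noncommuting variables $e_0,\dots,e_d$, truncated above degree $\ell$. Regard $E(s)=\sum_{|w|\le\ell}E_w(s)e_w$ as an element of $\mathcal A$. It is invertible because its constant term is $1$. Holding $a$ at vertex $j$ for a time $s$ multiplies $E$ on the right by $\exp(se_j)$.

The products $\exp(s_1e_{j_1})\cdots\exp(s_ke_{j_k})$ with $s_i\ge0$ span $\mathcal A$, since their mixed right derivatives at zero are the monomials. Hence, if the values of $E$ so far span a proper subspace, some piecewise constant continuation of $a$ takes $E$ out of that subspace. After finitely many continuations the values span $\mathcal A$, which is the required independence.

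Independence survives mollification of $a$, because $E$ depends continuously, in the uniform norm, on $a\in L^1$. It also survives rescaling the time interval to $[0,1]$. We may therefore choose $\psi_w\in C_c^\infty(0,1)$ such that, for words of length at most $\ell$, the integral $\int_0^1\psi_wE_{w'}$ is $1$ if $w=w'$ and $0$ otherwise.

Apply $\bar u(t)=\sum_ja_j(t/T)u_j$. For small $T$, all solutions from $K$ remain in a fixed compact subset of $\mathcal X$ on $[0,T]$. Repeated integration of $\frac d{dt}M_w=\sum_ja_j(t/T)M_{jw}$ gives

$$x(Ts)=\sum_{|w|\le\ell}T^{|w|}E_w(s)M_w(x(0),\theta^\star)+O(T^{\ell+1}),$$

uniformly on $[0,1]\times K\times\Theta$. Take

$$\Psi(t)=\sum_{|w|\le\ell}T^{-|w|-1}\psi_w(t/T)\,C_w.$$

Then $\int_0^T\Psi x\,dt=\sum_{|w|\le\ell}C_wM_w(x(0),\theta^\star)+O(T)$, which proves the claim. ∎

## IV. Hull Adaptive Control Barrier Functions

Suppose the controller knows the $\sim_x$-class of $\theta^\star$. If $\lambda$ lies outside the convex hull of this class, then by (3) one update direction raises $h$ for every member of the class. The input is needed only when $\lambda$ lies inside the hull. This suggests where the barrier inequality belongs.

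Let $\alpha:\mathbb R\to\mathbb R$ be locally Lipschitz and nondecreasing, with $\alpha(0)=0$. The choice $\alpha\equiv0$ corresponds to [1].

**Definition 3** (*Hull aCBF*). The function $h_a$ is a *hull aCBF* for (1), with gain $\Gamma$ and rate $\alpha$, if the following holds at every $(x,\hat\theta)$. Whenever $\lambda(x,\hat\theta)=\sum_{i=1}^q\mu_i\theta^i$ is a convex combination of parameters $\theta^1\sim_x\cdots\sim_x\theta^q$ in $\Theta$ with $h(x,\hat\theta,\theta^i)>0$ for all $i$, we have

$$\sup_{u\in\mathcal U}\ \frac{\partial h_a}{\partial x}(x,\hat\theta)\,f_u(x,\theta^1)\ \ge\ -\sum_{i=1}^q\mu_i\,\alpha\big(h(x,\hat\theta,\theta^i)\big).\tag{7}$$

*Remark 1.* If $f_u$ is affine in $\theta$, then (6) gives $f_u(x,\theta^1)=f_u(x,\lambda)$, so (4) implies (7). Even in this case the new condition asks less. It allows the barrier to decrease, and it is void unless $\lambda\in\operatorname{co}\Theta$.

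*Remark 2.* The higher Lie derivatives need not be computed to verify Definition 3. It is enough to check (7) for all parameters that share a value of $V_x$. The supremum need not be attained, and no continuous feedback is assumed to exist.

Write $\underline h(x,\hat\theta)=\max\{0,\min_{\theta\in\Theta}h(x,\hat\theta,\theta)\}$. The main result follows.

**Theorem 2.** *Let $h_a$ be a hull aCBF for (1). Fix $x_0\in\mathcal X$, $\hat\theta_0\in\mathbb R^p$, $\varepsilon>0$ and a smooth desired input $k_d(t,x,\hat\theta)\in\mathcal U$. There is a smooth controller with $3p+n+3$ states, which measures only $x$, such that the following hold for every $\theta^\star\in\Theta$ with $h(x_0,\hat\theta_0,\theta^\star)\ge\varepsilon$. Here $h(t)=h(x(t),\hat\theta(t),\theta^\star)$.*

*(i) On $[0,t_{\max})$ we have $h(t)>0$ and $h(t)\ge\beta(t)-\varepsilon$, where $\dot\beta=-\alpha(\beta)$ and $\beta(0)=h(0)$.*

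*(ii) If $t_{\max}<\infty$, then $(x,\hat\theta)$ is not confined to a compact subset of $\mathcal X\times\mathbb R^p$. Thus $t_{\max}=\infty$ if $\{h(\cdot,\cdot,\theta^\star)\ge0\}$ is compact.*

*(iii) Outside a set of times of measure at most $\varepsilon$, we have $u=k_d$ and $\dot{\hat\theta}=0$ whenever*

$$\frac{\partial h_a}{\partial x}f_{k_d}(x,\theta^\star)\ge-\alpha(\underline h).\tag{8}$$

*In particular, if $h_a(x_0,\hat\theta_0)>0$ and (5) holds strictly, one controller achieves adaptive safety for all $\theta^\star\in\Theta$ with $\|\theta^\star-\hat\theta_0\|\le c$.*

The proof first builds a feedback that would be safe if $\pi(x,\theta^\star)$ were measured. It then supplies this quantity through short experiments. Since the state space is not assumed compact, the experiments are scheduled on a clock that speeds up with the system.

*Proof.* Choose $L\ge0$ with $\alpha(s)\le Ls$ on $[0,\varepsilon]$, and set

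$$\rho(t)=\tfrac\varepsilon4e^{-Lt},\qquad\eta(t)=\tfrac\varepsilon4e^{-(L+1)t}.$$

Write $y=(t,x,\hat\theta)\in Y=\mathbb R\times\mathcal X\times\mathbb R^p$. For $z\in\mathbb R^N$, define

$$Q(y,\theta,u,\tau)=\frac{\partial h_a}{\partial x}f_u(x,\theta)+(\theta-\lambda)^\top\tau+\alpha\big(h(x,\hat\theta,\theta)\big)+\eta(t),$$

$$A(y,z)=\{\theta\in\Theta:\ \pi(x,\theta)=z,\ \ h(x,\hat\theta,\theta)\ge\rho(t)\}.$$

**Step 1: A pointwise choice.** We claim that for each $(y,z)$ some $(u,\tau)\in\mathcal U\times\mathbb R^p$ makes $Q>0$ on $A=A(y,z)$. Assume $A\neq\emptyset$. By Lemma 1 and (6), the number $a(u)=\frac{\partial h_a}{\partial x}f_u(x,\theta)$ is the same for all $\theta\in A$. Consider the compact convex set

$$P=\operatorname{co}\big\{\big(\theta-\lambda,\ \alpha(h(x,\hat\theta,\theta))\big):\theta\in A\big\}\subset\mathbb R^p\times\mathbb R.$$

If $P$ meets the axis $\{0\}\times\mathbb R$, let $(0,s_0)$ be its lowest point on that axis. Condition (7) supplies $u$ with $a(u)+\eta+s_0>0$. If $P$ misses the axis, take any $u\in\mathcal U$.

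In both cases $P+(0,a(u)+\eta)$ is disjoint from the closed ray $\{0\}\times(-\infty,0]$. Strict separation gives a linear functional $(\tau',\sigma)$, with $\sigma\ge0$, that is positive on this translate. By compactness it remains positive when $\sigma$ is increased slightly, so we may assume $\sigma>0$. Then $\tau=\tau'/\sigma$ proves the claim.

**Step 2: A smooth choice.** For a pair $(u,\tau)$ that is constant, or continuous in $y$, the set of $(y,z)$ at which $Q>0$ on $A(y,z)$ is open. Indeed, its complement is the projection of a closed set along the compact factor $\Theta$. Also, $Q$ is affine in $(u,\tau)$ and $\mathcal U$ is convex. As in [20], a partition of unity now gives smooth maps $k:Y\times\mathbb R^N\to\mathcal U$ and $\tau:Y\times\mathbb R^N\to\mathbb R^p$ with

$$Q\big(y,\theta,k(y,z),\tau(y,z)\big)>0\quad\text{for all }\theta\in A(y,z).\tag{9}$$

We make two modifications that preserve (9).

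First, take a smooth function $R(x)>\max_\Theta\|\pi(x,\cdot)\|^2$. Blend $(k,\tau)$ into $(u_0,0)$ as $\|z\|^2/R(x)$ goes from $1$ to $2$. The set $A$ is empty wherever this changes anything. Now $k$ and $\tau$ are bounded on $K\times\mathbb R^N$ for every compact $K\subset Y$.

Second, let $Z$ be the closed set of points $(y,\pi(x,\theta))$ for which (8) holds with $\theta\in\Theta$ in place of $\theta^\star$. At such a point the pair $(k_d,0)$ gives $Q\ge\eta>0$ on $A$, by (6) and because $h\ge\underline h$ on $A$. So this pair satisfies (9) on an open set containing $Z$. Blend it in with a smooth cutoff that is supported in that set and equals $1$ near $Z$.

By continuity and compactness, each compact $K\subset Y$ now has a tolerance $\delta(K)>0$ with the following properties. If $y\in K$, $\theta\in\Theta$ and $\|z-\pi(x,\theta)\|\le\delta(K)$, then

- (a) $Q(y,\theta,k(y,z),\tau(y,z))>0$ whenever $h(x,\hat\theta,\theta)\ge\rho(t)$;
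- (b) $(k,\tau)(y,z)=(k_d(y),0)$ whenever $\theta$ satisfies (8).

**Step 3: The controller.** Take a smooth $\nu:Y\to[0,\infty)$ with compact sublevel sets. By the boundedness in Step 2, there is a smooth $\omega:Y\to[0,\infty)$ such that

$$\big|\nabla\nu(y)\cdot\big(1,\ f_{k(y,z)}(x,\theta),\ \Gamma\tau(y,z)\big)\big|\le1+\omega(y)\quad\text{for all }z\in\mathbb R^N,\ \theta\in\Theta.\tag{10}$$

The controller is

$$\begin{aligned}u&=\chi(r)k(y,z)+(1-\chi(r))\bar u(r),&\dot{\hat\theta}&=\chi(r)\Gamma\tau(y,z),\\ \dot z&=-\kappa(r)z+\Psi(r)x,&\dot r&=1+\chi(r)\omega(y),\end{aligned}\tag{11}$$

with $\hat\theta(0)=\hat\theta_0$, $z(0)=0$ and $r(0)=0$. Counting $t$, it has $p+N+2=3p+n+3$ states. We must choose the smooth schedules $\chi\in[0,1]$, $\bar u\in\operatorname{co}\{u_j\}$, $\kappa\ge0$ and $\Psi$.

Call $r\in[i,i+1]$ *stage $i$*, for $i=0,1,\dots$. Set

$$K_i=\{\nu\le\nu(y(0))+2i+3\},\qquad\delta_i=\delta(K_i).$$

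Let $B_i\ge1$ bound the three quantities

$$|\dot\nu|,\qquad\Big\|\frac d{dt}\pi(x,\theta^\star)\Big\|,\qquad e^{Lt}\big(|\dot h|+|\alpha(h)|\big)$$

for $y\in K_i$ and all possible values of $z$, $\theta^\star$, $\chi$ and $\bar u$. This bound is finite and does not depend on the schedules.

Divide stage $i$ into equal cycles of length at most $\delta_i/(3B_i)$. Begin each cycle with a short *window*, so that the windows of stage $i$ have total length at most

$$2^{-i-3}\min\{1,\varepsilon\}/B_i.\tag{12}$$

Outside the windows, $\chi=1$. Each window has four consecutive parts.

1. The function $\chi$ falls smoothly from $1$ to $0$.
2. With $\chi=0$, a smooth pulse of $\kappa$ reduces $\|z\|$ to at most $\delta_i/3$. Its integral is chosen large enough to do so from any value with $\|z\|\le\max_{j\le i}(\delta_j+\max_{K_j\times\Theta}\|\pi\|)$.
3. With $\chi=0$, the functions $\bar u$ and $\Psi$ run the experiment of Lemma 2, with accuracy $\delta_i/3$ on the projection of $K_i$ to $\mathcal X$.
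4. The function $\chi$ rises smoothly to $1$.

Set $\kappa=0$ outside part 2 and $\Psi=0$ outside part 3, and interpolate $\bar u$ smoothly between experiments. Note that $\dot r=1$ in parts 2 and 3. None of these choices depends on $\theta^\star$.

**Step 4: Existence and accuracy.** We argue by induction over the stages and their cycles. Suppose that $\nu\le\nu(y(0))+2i$ when stage $i$ begins. Outside the windows, (10) gives $|d\nu/dr|\le1$. While $y\in K_i$, the windows add at most $1$ to $\nu$, by (12) and $\dot r\ge1$. Hence $\nu$ grows by at most $2$ during the stage, and $y$ cannot leave $K_i$. The equation for $z$ is linear, with bounded coefficients and forcing during the stage. So the solution exists until $r=i+1$.

Each window starts with $z$ within the bound of part 2, because $z$ is either zero or the result of the preceding experiment. After part 3, $z$ is within $2\delta_i/3$ of the value that $\pi(x,\theta^\star)$ had when the experiment began. For the rest of the cycle $z$ is constant. Over the whole cycle $\pi(x,\theta^\star)$ moves by at most $\delta_i/3$. Therefore

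$$\|z-\pi(x,\theta^\star)\|\le\delta_i\quad\text{outside the windows of stage }i.\tag{13}$$

Every stage is completed, so $r\to\infty$ as $t\to t_{\max}$. If $t_{\max}$ were finite with $(x,\hat\theta)$ confined to a compact set, then $\dot r$ would be bounded, a contradiction. This proves the first assertion of (ii). Statement (iii) follows from (b), (12) and (13).

**Step 5: Safety.** Let $e(t)=\eta(t)$ outside the windows, and $e(t)=|\dot h|+|\alpha(h)|$ inside them. By (3), (a), (12) and (13),

$$\dot h\ge-\alpha(h)-e\ \text{ whenever }h\ge\rho,\qquad\int_0^{t_{\max}}e^{Lt}e(t)\,dt\le\frac\varepsilon4+\frac\varepsilon4.\tag{14}$$

Suppose that $h$ first meets $\rho$ at a time $t_2$. Let $t_1$ be the last earlier time at which $h=\varepsilon$. On $[t_1,t_2]$ we have $\rho\le h\le\varepsilon$, so $\frac d{dt}(e^{Lt}h)\ge-e^{Lt}e$. Integration gives

$$\frac\varepsilon4=e^{Lt_2}h(t_2)\ge\varepsilon-\frac\varepsilon2,$$

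which is false. Thus $h>\rho>0$ throughout, and this also completes (ii).

Whenever $\beta>h$, monotonicity of $\alpha$ and (14) give $\frac d{dt}(\beta-h)\le e$. Hence $\beta-h\le\varepsilon/2$, which proves (i). For the last assertion of the theorem, take $\varepsilon=h_a(x_0,\hat\theta_0)-c^2/(2\lambda_{\min}(\Gamma))$. ∎

*Remark 3.* For linear parameterizations, Theorem 1 has a simpler controller and permits equality in (5). Our proof needs the strict inequality because probing spends a positive, though arbitrarily small, part of the margin.

For many nonlinear models, the original certificate can be kept.

**Corollary 1.** *Suppose that, at every $x$, each $\sim_x$-class lies in a convex subset of $\Theta$ on which $V_x$ is constant. If (4) holds wherever $\lambda(x,\hat\theta)\in\Theta$, then $h_a$ is a hull aCBF and Theorem 2 applies.*

*Proof.* In Definition 3 we have $\lambda\in\Theta$ and $f_u(x,\lambda)=f_u(x,\theta^1)$. The right side of (7) is nonpositive, so (4) implies (7). ∎

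The hypothesis holds if the classes are singletons, or if the level sets of each $V_x$ in $\Theta$ are convex. For convex $\Theta$, the second case includes three familiar families:

- drifts and input matrices that are affine in $\theta$;
- systems in which each component of $f_u$ is a monotone function of a linear form in $\theta$;
- manipulators whose equations of motion are affine in the inertial parameters, with inertia matrix invertible on $\Theta$. Their state equation is rational in $\theta$, but prescribing the acceleration is an affine constraint on $\theta$.

## V. Analysis of the Hull aCBF Formulation

We now ask whether the hull condition can be weakened, whether (4) could replace it, and how much memory a controller needs. The first answer is a counterpart of the converse theorem for adaptive Control Lyapunov Functions in [3]. It concerns the composite barrier guarantee of Theorem 2, which is stronger than Definition 1.

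**Theorem 3.** *Suppose that $f,g$ are real analytic in $x$, that $\mathcal U$ is compact, and that $h(x,\cdot,\theta)$ is strictly concave for all $x,\theta$. Then $h_a$ is a hull aCBF if and only if, for every $x_0$, $\hat\theta_0$ and $\varepsilon>0$, some controller achieves (i) and (ii) for all $\theta^\star\in\Theta$ with $h(x_0,\hat\theta_0,\theta^\star)\ge\varepsilon$.*

*Proof.* Theorem 2 gives one direction. For the other, suppose that (7) fails at $(x_0,\hat\theta_0)$ for parameters $\theta^i$ and weights $\mu_i$.

We first show that no controller separates these parameters. Let $W$ be the relatively closed set of states at which they are all indistinguishable. Apply a constant input from a point of $W$, and let $x^i(t)$ be the solution for $\theta^i$. Each function $t\mapsto M_w(x^i(t),\theta^i)$ is analytic. Its Taylor coefficients at zero are fixed linear combinations of the $M_{w'}(x^i(0),\theta^i)$, so it does not depend on $i$. Thus the solutions coincide and remain in $W$.

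Concatenation and $L^1$ approximation extend the invariance of $W$ to all measurable inputs. By (6), any controller then has one common closed-loop solution from $(x_0,\hat\theta_0)$ for all the $\theta^i$.

Put $\bar h(x,\hat\theta)=\sum_i\mu_ih(x,\hat\theta,\theta^i)$ and $\bar h_0=\bar h(x_0,\hat\theta_0)$. Since $\sum_i\mu_i\theta^i=\lambda(x_0,\hat\theta_0)$, the gradient of $\bar h(x_0,\cdot)$ vanishes at $\hat\theta_0$. This point is therefore its strict maximizer.

Write $-\bar\alpha$ for the right side of (7) and $-\bar\alpha-2\delta$ for its left side, where $\delta>0$. Choose closed balls $B'\subset\mathcal X$ about $x_0$ and $B$ about $\hat\theta_0$ such that

$$\frac{\partial h_a}{\partial x}(x,\hat\theta)f_u(x,\theta^1)\le-\bar\alpha-\delta\quad\text{on }B'\times B\times\mathcal U.\tag{15}$$

Shrink $B'$ so that $\bar h\le\bar h_0-2\Delta$ on $B'\times\partial B$ for some $\Delta>0$. Choose $T>0$ such that $\bar\alpha T\le\Delta$ and no input takes $x$ out of $B'$ by time $T$. Finally, take a positive $\varepsilon$ smaller than $\Delta$, $\delta T$ and every $h(x_0,\hat\theta_0,\theta^i)$.

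Each comparison solution in (i) satisfies $\beta(t)\ge\beta(0)-\alpha(\beta(0))t$. Averaging (i) over the $\theta^i$ gives

$$\bar h(x(t),\hat\theta(t))\ge\bar h_0-\bar\alpha t-\varepsilon.\tag{16}$$

Hence $\hat\theta$ cannot reach $\partial B$ by time $T$, and (ii) implies $t_{\max}>T$. Integrate (15) along $x(t)$, with the second argument frozen at $\hat\theta(T)$:

$$\bar h(x(T),\hat\theta(T))\le\bar h(x_0,\hat\theta(T))-(\bar\alpha+\delta)T\le\bar h_0-(\bar\alpha+\delta)T.$$

This contradicts (16). ∎

The two counterexamples below force an action before the information needed for it arrives, or after that information has left the state. The first mechanism is studied for regret in [22].

Both examples use the Moreau envelope [21]. Let $H(x,\theta)$ be smooth, and convex of degree at most two in $\theta$. For $\Gamma=\gamma I$, set

$$h_a(x,\hat\theta)=\min_{\theta\in\mathbb R^p}\Big[H(x,\theta)+\frac{\|\theta-\hat\theta\|^2}{2\gamma}\Big].\tag{17}$$

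The minimizer is unique and smooth. Differentiation shows that it equals $\lambda(x,\hat\theta)$ and that $\frac{\partial h_a}{\partial x}=\frac{\partial H}{\partial x}(x,\lambda)$. Consequently (4) holds everywhere if $\sup_u\frac{\partial H}{\partial x}(x,\theta)f_u(x,\theta)\ge0$ for all $x$ and $\theta\in\mathbb R^p$.

Below, $\sigma_j(s)$ is a smooth nondecreasing function that equals $0$ for $s\le j-1$ and $1$ for $s\ge j$.

**Theorem 4.** *Let $\Theta$ be convex, and let a smooth map $\phi:\mathbb R^p\to\mathbb R^l$ have a nonconvex level set in $\Theta$. There are a system (1) with compact $\mathcal U$ and a state $x_0$ with the following properties. Each $V_x$ is affine or has the same level sets as $\phi$. For every $\gamma>0$, some smooth $h_a$ with $h_a(x_0,\cdot)=\frac12$ satisfies (4) everywhere with $\Gamma=\gamma I$. Yet no controller keeps $x(t)\in S_{\hat\theta(t)}$ on $[0,2]$ for all $\theta^\star\in\Theta$.*

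*Proof.* Take $\theta^1,\theta^2\in\Theta$ and a convex combination $\bar\theta$ of them with $\phi(\theta^1)=\phi(\theta^2)\ne\phi(\bar\theta)$. Let $\zeta(\theta)\in[0,1]$ be a smooth function of $\phi(\theta)$ that equals $1$ at $\theta^1$ and vanishes near $\bar\theta$. Then $\zeta(\theta)\le R\|\theta-\bar\theta\|$ on $\mathbb R^p$ for some $R$.

Let $\mathcal U$ be the closed ball of radius $R$ about $0$ in $\mathbb R^p$. Consider the system with state $x=(s,a,b,\xi)$ given by

$$\dot s=1,\quad\dot a=\sigma_1'(s)\phi(\theta),\quad\dot b=\sigma_1'(s)u,\quad\dot\xi=-\sigma_1'(s)\zeta(\theta)+\sigma_2'(s)\,b^\top(\theta-\bar\theta),$$

and $x_0=(0,0,0,\frac12)$. Its velocity map has the level sets of $\phi$ where $\sigma_1'\ne0$, and is affine elsewhere. For $H=\xi+(1-\sigma_2)b^\top(\theta-\bar\theta)$, we compute

$$\frac{\partial H}{\partial x}f_u=\sigma_1'\big(u^\top(\theta-\bar\theta)-\zeta(\theta)\big).$$

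The supremum over $\mathcal U$ is nonnegative. So (17) satisfies (4), and $h_a(x_0,\cdot)=\frac12$.

The parameters $\theta^1$ and $\theta^2$ generate the same dynamics on $[0,1]$. Any controller therefore produces the same $b(1)$ for both, and

$$\xi(2)=-\tfrac12+b(1)^\top(\theta^i-\bar\theta).$$

A convex combination of these two values is $-\frac12$, so one of them is negative. At $s=2$ we have $h_a=\xi$ for every $\hat\theta$. ∎

The gain condition (5) holds strictly in this example once $\gamma$ is large. Thus convexity of the level sets is exactly what allows (4) to be kept for all systems of the type in Theorem 4. The map $\phi(\theta)=\theta^2$ on $[-1,1]$ already gives a failure.

The next result uses the Borsuk–Ulam theorem: every continuous map from the unit sphere of $\mathbb R^p$ to $\mathbb R^q$, $q<p$, identifies a pair of antipodal points. Its use to bound continuous encodings is standard in approximation theory [23].

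**Theorem 5.** *For every $p$ there are a linearly parameterized system, with $n=p+3$ and $\Theta$ the unit ball, a barrier $h_a$ and an initial state for which the controller of Theorem 1 is adaptively safe on $[0,\infty)$. No locally Lipschitz controller $\dot z=\Phi(t,x,z)$, $u=k(t,x,z)$, with fixed $z(0)\in\mathbb R^q$ and $q<p$, keeps $x(t)\in\bigcup_{\hat\theta}S_{\hat\theta}$ on $[0,3]$ for all $\theta^\star\in\Theta$.*

*Proof.* Choose a smooth $\psi:\mathbb R\to\mathbb R^p$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi\psi^\top=I$. Put $G(s)=\int_0^s\psi\psi^\top$. Let $\mathcal U=\mathbb R^p$, let $x=(s,a,b,\xi)$ with $a$ scalar, and let $x_0=(0,0,0,\frac12)$. Consider

$$\dot s=1,\quad\dot a=\psi(s)^\top\theta,\quad\dot b=\sigma_2'(s)u,\quad\dot\xi=a\,\psi'(s)^\top\theta+\sigma_3'(s)\,b^\top\theta,$$

$$H=\xi-a\,\psi^\top\theta+(1-\sigma_2)\,\theta^\top G\theta+(1-\sigma_3)\,b^\top\theta.$$

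The function $H$ is convex in $\theta$, and $\frac{\partial H}{\partial x}f_u=\sigma_2'(u-\theta)^\top\theta$. Theorem 1 thus applies to (17) with $u=\lambda$, $\gamma=2$, $\hat\theta_0=0$ and $c=1$. The resulting equations for $(a,b,\hat\theta)$ are affine with smooth time-varying coefficients, so the solution is global.

Now take a controller with $q<p$ whose solutions exist on $[0,3]$ for all unit vectors $\theta$. Integration by parts gives

$$\xi(1)=\tfrac12+\int_0^1a\ddot a\,dt=\tfrac12-\|\theta\|^2.$$

Hence $x(1)=(1,0,0,-\frac12)$ for every unit $\theta$. The value $z(1)$ is continuous in $\theta$, so it agrees at some antipodal pair $\pm\theta$. On $[1,2]$ the dynamics do not involve the parameter, so $b(2)$ also agrees for this pair. Then $\xi(3)=-\frac12\pm b(2)^\top\theta$ is negative for one sign. At $s=3$ we have $h_a=\xi$ for every $\hat\theta$. ∎

The $p$ states used in [1] are therefore optimal in the worst case. On this family, where $n=p+3$, the order of (11) is within a constant factor of the lower bound.

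## VI. Adaptive Cruise Control

The cruise control model in [1] has a known mass and a resistance that is linear in its unknown coefficients. We drop both assumptions and impose a hard input bound:

$$\dot v=\frac{u-F_r(v,\theta)}{\theta_1},\qquad\dot D=v_L-v,\qquad|u|\le u_{\max}.$$

Here $v$ is the speed, $D$ is the gap to a leader with constant speed $v_L$, and $u_{\max}>0$. The mass $\theta_1$ is positive on $\Theta$. The resistance $F_r$ is any smooth nonnegative function that is bounded for $v\le0$. It may, for example, contain a Stribeck term $\theta_2e^{-\theta_3v^2}$ with $\theta_2,\theta_3\ge0$. The requirement is $D\ge1.8v$.

Let $E(v)=\max\{v-v_L,0\}^2/(2u_{\max})$, take $\Gamma=\gamma I$, and define

$$h_a=D-1.8v-\hat\theta_1E(v)-\tfrac\gamma2E(v)^2.$$

Then $\lambda_1=\hat\theta_1+\gamma E$ and $\lambda_j=\hat\theta_j$ for $j>1$. Completing the square gives

$$h=D-1.8v-\theta_1E(v)-\frac{\|\theta-\lambda\|^2}{2\gamma}.\tag{18}$$

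By (6), indistinguishable parameters share the input gain $1/\theta_1$. In Definition 3, $\lambda_1$ therefore equals their common mass, however their friction parameters differ. Full braking then gives

$$\frac{\partial h_a}{\partial x}f_{-u_{\max}}=v_L-v+\big(1.8+\theta_1E'(v)\big)\frac{u_{\max}+F_r}{\theta_1}\ \ge\ v_L-v+\max\{v-v_L,0\}\ \ge\ 0.$$

So $h_a$ is a hull aCBF for every $\gamma$ and $\alpha$.

Given $\varepsilon>0$, take $\gamma>\operatorname{diam}(\Theta)^2/(2\varepsilon)$ and choose $\hat\theta_0$ so that $\lambda(x_0,\hat\theta_0)\in\Theta$. By Theorem 2 and (18), one controller maintains $D>1.8v$ for every $\theta^\star\in\Theta$ such that

$$D(0)-1.8v(0)-\theta_1^\star E(v(0))\ge2\varepsilon.$$

Up to the arbitrary margin $2\varepsilon$, this is the initial condition required by the braking barrier $D-1.8v-\theta_1^\star E$ when the mass is known. The guarantee holds for all $t\ge0$. Indeed, $v$ and $D$ are bounded on bounded time intervals, (18) with $h>0$ then bounds $\hat\theta$, and (ii) applies.

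## VII. Conclusion

The aCBF theorem extends to arbitrary smooth parameterizations, under a strict gain condition, once its inequality is imposed on convex hulls of indistinguishable parameters. Under the analyticity, compactness and concavity assumptions of Theorem 3, this condition exactly characterizes the composite barrier guarantee. Our construction relies on exact measurements and on probing gains that may grow without bound. Determining the margin needed when the measurements are noisy and the gains are limited remains open.
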